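# Minimax Optimal Distribution Estimation in $W_2$ with Gradient-Penalized GANs

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic model in generative learning represents the data as $g(U)$, where $U$ is uniform on $[0,1]^d$ and $g$ is an $\alpha$-smooth map into $\mathbb R^D$. Optimal estimation rates for this model are known, up to logarithms, in the distance $W_1$. Results for the stronger distance $W_2$ require a density bounded below on a regular domain or manifold. We remove these requirements. For $d\ge3$, a generative adversarial network (GAN) with a zero-centered gradient penalty and a suitable critic class attains squared $W_2$ risk $O(n^{-\frac{2\alpha}{2\alpha+d-2}})$, and we give a matching lower bound. The generator may fold, self-intersect or lose rank, and the ambient dimension costs at most a factor $\log n$. The proof has two main ingredients. First, over critics with Lipschitz gradient, the penalized Wasserstein GAN objective is equivalent to $W_2^2$, with dimension-free constants. Second, among any $M$ Lipschitz generators, one can compete with the best in $W_2^2$ at a cost of order $(\log M)^{1-2/d}/n$, which is optimal.

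## 1 Introduction

A generative model describes a distribution on $\mathbb R^D$ as the law $\nu_g$ of $g(U)$, for a low-dimensional latent variable $U$. A GAN [1] fits $g$ by playing against a critic $f$. In practice the critic is often regularized by the mean of $|\nabla f|^2$ over real or generated samples, known as the $R_1$ and $R_2$ penalties [2, 3]. Statistical theory usually replaces these penalties by a norm constraint. The objective is then an integral probability metric, and the guarantees are in $W_1$ or weaker distances.

This leaves two questions. How fast can $\nu_g$ be learned in $W_2$ if we only know that $g$ is smooth? Can a gradient-penalized GAN attain that rate?

The difficulty is that $W_2$ is not an integral probability metric. Existing analyses bound it by a negative Sobolev norm, which requires a density lower bound on a common support. A smooth generator provides no such structure: two nearby generators can have mutually singular laws, and neither support need be a manifold. For $d\ge 3$, the bounds on $W_2^2$ that remain available are $n^{-2/d}$, from the empirical measure, and $n^{-\alpha/(2\alpha+d-2)}$ up to logarithms, from $W_2^2\lesssim W_1$.

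We answer both questions. The minimax squared risk is of order $n^{-2\alpha/(2\alpha+d-2)}$ (Theorems 3.1 and 4.1), which improves polynomially on both bounds whenever $\alpha>1$. The gradient penalty turns the adversarial objective into a proxy for $W_2^2$ (Theorem 3.4). It also confines the critic to a Sobolev ball in the *latent* space, whatever the geometry of the support. This yields an oracle inequality for arbitrary Lipschitz generators (Theorem 3.7).

**Closely related literature.** Two lines of work are relevant: minimax distribution estimation and the analysis of gradient penalties.

Rates for GANs under integral probability metrics appear in [4, 5], and Tang and Yang [6] treat such losses on manifolds. For $\alpha$-smooth generators, Chae [7] gave a $W_1$ upper bound with exponent $\alpha/(2\alpha+d)$ and a lower bound with exponent $\alpha/(2\alpha+d-2)$. The closest work to ours is by Stéphanovitch, Aamari and Levrard [8], who attain the latter exponent in $W_1$, up to logarithms, with a periodic latent variable. We borrow their device of using one critic per pair of generators, which goes back to Yatracos [9].

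In $W_2$, Niles-Weed and Berthet [10] obtain optimal rates for densities bounded below on a cube, and Divol [11] does so on manifolds of positive reach. The same exponent appears in the estimation of transport maps with strongly convex potentials [12]. None of these $W_2$ results covers degenerate generators.

The $R_1$ and $R_2$ penalties were introduced to stabilize training [2, 3]. With unrestricted critics, gradient penalties lead to weighted negative Sobolev norms [13] or to congested transport [14]. The former dominate $W_2$ [15] but can be infinite for singular measures. Without a penalty, critics with Lipschitz gradient define the Zolotarev distance. It dominates $W_2^2/4$, as shown by Bołbotowski and Bouchitté [16], extending a one-dimensional inequality of Rio, but no reverse bound of that form holds. We show that combining the two kinds of regularization gives an equivalence.

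## 2 Problem setup and proposed method

Let $\mathcal X\subset\mathbb R^D$ be a compact convex set with nonempty interior and diameter $R$. We observe $n\ge2$ independent samples $X_1,\dots,X_n$ from a distribution $\mu$ on $\mathcal X$, with empirical measure $\mu_n$. The variable $U$ has the uniform law $P$ on $[0,1]^d$.

We write $|\cdot|$ for the Euclidean norm, $\rho f=\int f\,d\rho$, and $\|f\|_\rho=(\rho|f|^2)^{1/2}$. A *smooth critic* is a $C^1$ function whose gradient is $1$-Lipschitz.

**Learning objective.** Fix $\alpha\ge1$ and let $m=\lceil\alpha\rceil-1$. The class $\mathcal H^\alpha(L)$ consists of the maps $g:[0,1]^d\to\mathbb R^D$ whose partial derivatives of order at most $m$ have norm at most $L$, and whose partial derivatives of order $m$ are $(\alpha-m)$-Hölder with constant $L$. We want to estimate $\mu=\nu_g$, for $g\in\mathcal H^\alpha(L)$, under the loss $W_2^2$.

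**Adversarial formulation.** Let $\ell$ be a continuous function with
$$t-\kappa t^2\le\ell(t)\le t\qquad(t\in\mathbb R)$$
for some $\kappa\ge0$. The Wasserstein loss $\ell(t)=t$ has $\kappa=0$. The hinge loss $\min(t,1)$ and the normalized logistic loss $2\log\frac{2}{1+e^{-t}}$ have $\kappa=1/4$. For $\gamma_1,\gamma_2\ge0$ with $\gamma:=\gamma_1+\gamma_2>0$, define
$$V(f;\mu,\nu):=\mu\,\ell(f)+\nu\,\ell(-f)-\gamma_1\|\nabla f\|_\mu^2-\gamma_2\|\nabla f\|_\nu^2 .$$
This covers $R_1$, $R_2$ and their sum. A different Lipschitz constant for $\nabla f$ amounts to rescaling $\ell$, $\gamma_1$ and $\gamma_2$.

**Function classes.** The critics must be able to tell generators apart with some margin. We measure this by
$$S(f;\nu,\nu'):=\nu f-\nu'f-9\gamma\,(\nu+\nu')|\nabla f|^2-8\kappa\,(\nu+\nu')f^2 .$$

**Assumption 2.1 (Generators and critics).**

1. $\mathcal G$ is a set of $K$-Lipschitz maps $[0,1]^d\to\mathcal X$.
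2. $\mathcal F$ is a set of smooth critics on $\mathcal X$ with $|\nabla f|\le B$.
3. For some $a\in(0,1]$ and $\delta\ge0$, all $g,g'\in\mathcal G$ satisfy
$$\sup_{f\in\mathcal F}S(f;\nu_g,\nu_{g'})\ge aW_2^2(\nu_g,\nu_{g'})-\delta^2 .$$

Lemma 3.5 shows that every finite $\mathcal G$ admits such an $\mathcal F$ with $\delta=0$ and $|\mathcal F|\le|\mathcal G|^2$.

**Proposed learning method.** The estimator is $\widehat\nu=\nu_{\widehat g}$, where
$$\widehat g\in\operatorname*{arg\,min}_{g\in\mathcal G}\ \sup_{f\in\mathcal F}V(f;\mu_n,\nu_g).\tag{1}$$
The $R_1$ penalty is thus evaluated only at the observations. We assume that a measurable minimizer exists, which is automatic when $\mathcal G$ is finite.

## 3 Upper bound analysis

All proofs for this section are in Appendix A. Define
$$\phi_n:=\begin{cases}1/n,&d=1,\\ (\log n)/n,&d=2,\\ n^{-\frac{2\alpha}{2\alpha+d-2}},&d\ge3,\end{cases}\qquad\quad r_d(N):=\begin{cases}1,&d=1,\\ \log(eN),&d=2,\\ N^{1-2/d},&d\ge3.\end{cases}$$

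**Theorem 3.1 (Convergence rate for smooth generators).** *For all $\alpha\ge1$ and $d,D\ge1$, there are finite classes $\mathcal G,\mathcal F$ for which the estimator (1) satisfies*
$$\sup_{g\in\mathcal H^\alpha(L)}\mathbb E\,W_2^2(\widehat\nu,\nu_g)\le C\,L^2\min\{D,\log(en)\}\,\phi_n .$$
*The constant $C$ depends only on $d,\alpha,\gamma$ and $\kappa L^2$. When $D>\log(en)$, the classes may depend on one half of the sample, and (1) is then run on the other half.*

**Remark 3.2.** (a) No injectivity, rank, reach or density condition is imposed on $g$.

(b) Since $W_p\le W_2$, the bound also holds for $1\le p\le2$. For fixed $D$ and $d\ge3$, it gives the $W_1$ rate of [8] without logarithmic factors.

(c) The guarantee concerns a global solution of (1), with critics indexed by pairs of generators. It makes no claim of computational efficiency.

**Proof outline.** There are four steps. We construct a smooth critic that witnesses $W_2$ (Lemma 3.3), and collect such witnesses into a small class (Lemma 3.5). We then control the sampling error of a critic by its own gradient penalty (Proposition 3.6). Finally, we derive an oracle inequality (Theorem 3.7) and apply it to a net of $\mathcal H^\alpha(L)$.

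**Lemma 3.3 (A smooth witness).** *Let $\nu,\nu'$ be distributions on $\mathbb R^D$ with finite second moments, and let $w=W_2(\nu,\nu')$. There are an optimal coupling $\Gamma$ and a smooth critic $f_0$ on $\mathbb R^D$ such that $\nabla f_0(\frac{x+y}2)=\frac{x-y}2$ for $\Gamma$-almost every $(x,y)$. Moreover,*
$$\tfrac14w^2\le\nu f_0-\nu'f_0\le\tfrac34w^2,\qquad \|\nabla f_0\|_\nu\le w,\qquad\|\nabla f_0\|_{\nu'}\le w .$$

The first lower bound recovers the inequality of [16]. The gradient bounds let us identify the penalized objective.

**Theorem 3.4 (The penalized objective is equivalent to $W_2^2$).** *Let $\ell(t)=t$. For all $\mu,\nu$ on $\mathbb R^D$ with finite second moments, the supremum over all smooth critics satisfies*
$$\frac{W_2^2(\mu,\nu)}{8(1+8\gamma)}\le\sup_fV(f;\mu,\nu)\le\Big(\frac12+\frac1{4\gamma}\Big)W_2^2(\mu,\nu).$$

**Lemma 3.5 (A small critic class).** *For every finite set $\mathcal G$ of $K$-Lipschitz maps into $\mathcal X$, there is a class $\mathcal F$ with $|\mathcal F|\le|\mathcal G|^2$ that satisfies Assumption 2.1 with*
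$$\delta=0,\qquad B=2R,\qquad a^{-1}=8\big(1+144\gamma+64\kappa(K^2+R^2)\big).$$

From now on let $N:=\min\{n,\log(e|\mathcal F|)\}$, so that $N=n$ if $\mathcal F$ is infinite. Let
$$\Psi:=\{|\nabla f|:f\in\mathcal F\}\cup\{|f|/B:f\in\mathcal F\}.$$
The members of $\Psi$ are nonnegative and $1$-Lipschitz.

**Proposition 3.6 (Sampling error).** *Suppose parts 1 and 2 of Assumption 2.1 hold. Fix $g\in\mathcal G$ and put $\nu=\nu_g$. On an extension of the probability space, there is a random variable $Z\ge0$ with*
$$\mathbb EZ^2\le C_d\Big(W_2^2(\mu,\nu)+\frac{K^2r_d(N)}n\Big)$$
*such that, for all $f\in\mathcal F$ and $\psi\in\Psi$,*
$$|\mu_nf-\nu f|\le Z\|\nabla f\|_\nu+Z^2,\tag{2}$$
$$\|\psi\|_{\mu_n}\le2\|\psi\|_\nu+Z,\qquad\|\psi\|_\nu\le2\|\psi\|_{\mu_n}+Z.\tag{3}$$

A direct use of Bernstein's inequality would compare the empirical and population penalties only up to $N/n$, which is too large by a factor $N^{2/d}$. The same obstacle arises for the deep Ritz method [17]. We avoid it by partitioning the latent cube into about $N$ cells. On each cell, $|\nabla f|\circ g$ is either constant up to a factor two or of size $O(KN^{-1/d})$. The first case needs no concentration, and the second supplies the missing factor.

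**Theorem 3.7 (Oracle inequality).** *Under Assumption 2.1, every distribution $\mu$ on $\mathcal X$ satisfies*
$$\mathbb E\,W_2^2(\widehat\nu,\mu)\le\frac Ca\Big(\inf_{g\in\mathcal G}W_2^2(\nu_g,\mu)+\frac{K^2\,r_d(N)}n+\delta^2\Big),$$
*where $C$ depends only on $d$, $\gamma$ and $\kappa B^2$.*

Together with Lemma 3.5, this gives a remainder of order $(\log M)^{1-2/d}/n$ for any $M\ge2$ Lipschitz generators when $d\ge3$. Examples include Lipschitz networks with quantized weights. The bound does not involve $D$, and $\mu$ need not come from any generator.

## 4 Minimax lower bound

The next result is proved in Appendix B. Its infima range over all estimators.

**Theorem 4.1 (Lower bounds).** *Let $D\ge d$.*

1. *For every $\alpha\ge1$,*
$$\inf_{\widetilde\nu}\sup_{g\in\mathcal H^\alpha(L)}\mathbb E\,W_2^2(\widetilde\nu,\nu_g)\ge c_{d,\alpha}L^2\phi_n .$$
2. *If $d\ge3$ and $1\le\log M\le n$, there is a set $\mathcal G$ of at most $M$ maps, each $K$-Lipschitz, such that*
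$$\inf_{\widetilde\nu}\max_{g\in\mathcal G}\mathbb E\,W_2^2(\widetilde\nu,\nu_g)\ge c_dK^2(\log M)^{1-2/d}/n .$$

For $d\ge3$, the exponent in part 1 already follows from the $W_1$ lower bounds in [7, 8]. We include a proof because the same construction gives part 2.

**Discussion of optimality.** For fixed $D\ge d$, Theorems 3.1 and 4.1 determine the minimax risk up to constants, for every $d$ and every $\alpha\ge1$. Uniformly over $D\ge d$, they determine it up to a factor $\log n$. Smooth densities that may vanish have polynomially slower $W_2$ rates than densities bounded below [10]. Smooth generators behave differently: allowing them to degenerate does not change the rate.

## 5 Extension to a fixed network architecture

For smooth densities on the cube, a standard architecture can replace the pair-indexed critics. Let $\mathcal X=[0,1]^d$, $d\ge3$, $s\ge1$ and $b>1$. Let $\mathcal P$ be the set of densities $p\ge1/b$ with Hölder norm $\|p\|_{C^s}\le b$. Put $h=1/\lceil n^{1/(2s+d)}\rceil$ and $\varepsilon=h^{s+1}$.

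**Generators.** Let $\mathcal G$ be any finite set of $K$-Lipschitz maps into $\mathcal X$ whose set of laws is within Hausdorff distance $\varepsilon$ of $\mathcal P$ in $W_2$. Such sets exist with $K$ independent of $n$, because the Knothe–Rosenblatt maps onto the members of $\mathcal P$ are uniformly Lipschitz. The size of $\mathcal G$ is unrestricted.

**Critics.** Let $q=\max\{2,\lceil s\rceil\}$. Consider the $C^{q-1}$ tensor-product splines of degree $q$ on the uniform grid of mesh $h$. Let $\mathcal F$ consist of those that are smooth critics, satisfy $|f|,|\nabla f|\le1$, and have B-spline coefficients in $n^{-3}\mathbb Z$. These are fixed-depth $\mathrm{ReLU}^q$ networks with $O(h^{-d})$ weights (see [17] for $q=3$).

**Theorem 5.1 (Network critics).** *With these classes,*
$$\sup_{p\in\mathcal P}\mathbb E\,W_2^2(\widehat\nu,p)\le C\,n^{-\frac{2(s+1)}{2s+d}}\log n,$$
*where $C$ depends only on $d,s,b,K,\gamma$ and $\kappa$.*

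The proof is in Appendix C. The bound matches the minimax rate of [10] up to the logarithm. We do not know whether a fixed architecture of comparable size suffices for the degenerate generators of Theorem 3.1.

---

**Appendix roadmap.** Appendix A proves the results of Section 3, ending with Theorem 3.1. Appendix B proves the lower bounds. Appendix C verifies Assumption 2.1 for spline networks.

## A Proofs for the upper bound (Section 3)

**Standard tools.** A smooth critic on a convex set satisfies
$$|f(x)-f(y)-\langle\nabla f(y),x-y\rangle|\le\tfrac12|x-y|^2.\tag{4}$$
Let $W=W_2(\rho,\rho')$ and let $\psi$ be $1$-Lipschitz. Integration against an optimal coupling gives
$$|\rho f-\rho'f|\le W\|\nabla f\|_{\rho'}+\tfrac12W^2,\qquad\big|\|\psi\|_\rho-\|\psi\|_{\rho'}\big|\le W.\tag{5}$$

Under the uniform law on a cube of side $h$, the Poincaré inequality states that $\operatorname{Var}\varphi\le(h/\pi)^2\,\mathbb E|\nabla\varphi|^2$.

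For independent centered variables $\xi_1,\dots,\xi_n$, each of the following bounds on $|n^{-1}\sum_i\xi_i|$ holds with probability at least $1-2e^{-ny}$:

- (Bernstein) $\sigma\sqrt{2y}+cy$, if $|\xi_i|\le c$ and the average variance is at most $\sigma^2$.
- (Hoeffding) $(\frac y{2n}\sum_ic_i^2)^{1/2}$, if $\xi_i$ lies in an interval of length $c_i$.

### A.1 Proof of Lemma 3.3

An optimal coupling $\Gamma$ is concentrated on $\{(x,y):y\in\partial u(x)\}$ for a proper lower semicontinuous convex function $u$ [18, Theorem 2.12]. Let
$$E(z)=\min_x\{u(x)+\tfrac12|z-x|^2\}$$
be its Moreau envelope. By [19, Chapters 12 and 16], $E$ is $C^1$, $\nabla E(x+y)=y$ whenever $y\in\partial u(x)$, and
$$\langle\nabla E(z)-\nabla E(z'),z-z'\rangle\ge|\nabla E(z)-\nabla E(z')|^2.\tag{6}$$

Define $f_0(z)=\frac12|z|^2-\frac12E(2z)$, so that $\nabla f_0(z)=z-\nabla E(2z)$. With $v=\nabla E(2z)-\nabla E(2z')$, inequality (6) gives
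$$|\nabla f_0(z)-\nabla f_0(z')|^2=|z-z'|^2-\langle v,2z-2z'\rangle+|v|^2\le|z-z'|^2 .$$
Thus $f_0$ is a smooth critic.

If $y\in\partial u(x)$ and $z=(x+y)/2$, then $\nabla f_0(z)=z-y=(x-y)/2$. Expanding $f_0(x)$ and $f_0(y)$ around $z$ by (4) gives
$$\big|f_0(x)-f_0(y)-\tfrac12|x-y|^2\big|\le\tfrac14|x-y|^2 .$$
Since $\nabla f_0$ is $1$-Lipschitz, both $|\nabla f_0(x)|$ and $|\nabla f_0(y)|$ are at most $|x-y|$. Integrating against $\Gamma$ proves the lemma. ∎

### A.2 Proof of Theorem 3.4

Let $t=\min\{|\nabla f(x)|,|\nabla f(y)|\}$. By (4),
$$f(x)-f(y)-\gamma_1|\nabla f(x)|^2-\gamma_2|\nabla f(y)|^2\le t|x-y|+\tfrac12|x-y|^2-\gamma t^2 .$$
The right side is at most $(\frac12+\frac1{4\gamma})|x-y|^2$. Integration against an optimal coupling gives the upper bound.

For the lower bound, take $f_0$ from Lemma 3.3 for the pair $(\mu,\nu)$, and let $\theta=1/(1+8\gamma)$. Then
$$V(\theta f_0;\mu,\nu)\ge(\theta/4-\gamma\theta^2)w^2\ge\theta w^2/8 .\qquad∎$$

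### A.3 Proof of Lemma 3.5

Fix $g,g'\in\mathcal G$ with laws $\nu,\nu'$. Take $f_0$ from Lemma 3.3, shifted so that $\nu f_0=0$. Its gradient has norm at most $R/2$ at some point of $\mathcal X$, and hence at most $2R$ on $\mathcal X$.

We have $|\nabla(f_0\circ g)|\le K|\nabla f_0|\circ g$ almost everywhere. The Poincaré inequality therefore gives $\operatorname{Var}_\nu f_0\le K^2w^2/\pi^2$, and likewise for $\nu'$. Also $|\nu'f_0|\le\frac34w^2\le Rw$. Hence $(\nu+\nu')f_0^2\le(K^2+R^2)w^2$, and
$$S(\theta f_0;\nu,\nu')\ge\tfrac14\theta w^2-\theta^2\big(18\gamma+8\kappa(K^2+R^2)\big)w^2 .$$
For $\theta=8a\le1$, the right side is at least $\theta w^2/8=aw^2$. Let $\mathcal F$ contain this function $\theta f_0$ for each ordered pair $(g,g')$. ∎

### A.4 Proof of Proposition 3.6

Implicit constants in this proof depend only on $d$. We pass from $\mu_n$ to $\nu$ through two intermediate measures.

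*Step 1: Coupling the data with latent variables.* By the gluing lemma, we may construct independent pairs $(X_i,U_i)$ with $U_i\sim P$ and $\mathbb E|X_i-g(U_i)|^2=W_2^2(\mu,\nu)$. Put
$$\nu_n=\frac1n\sum_i\delta_{g(U_i)},\qquad Z_1=W_2(\mu_n,\nu_n).$$
Then $\mathbb EZ_1^2\le W_2^2(\mu,\nu)$.

*Step 2: The latent histogram.* Let $k=\lceil N^{1/d}\rceil$ and $h=1/k$. Partition $[0,1]^d$ into $k^d$ cubes of side $h$, and let $Q_i$ be the cube containing $U_i$. Let $\bar P$ be the average of the uniform laws on $Q_1,\dots,Q_n$. Let $\bar\nu$ be the image of $\bar P$ under $g$, and put
$$Z_2=W_2(\bar\nu,\nu)\le K\,W_2(\bar P,P).$$

We use a spectral estimate familiar from optimal matching [20]. Peyre's inequality [15] states that
$$W_2(\bar P,P)\le2\sup\{\bar P\varphi-P\varphi:\|\nabla\varphi\|_P\le1\}.$$
In the orthonormal cosine basis $(e_j)_{j\in\mathbb N_0^d}$ of the cube, this gives
$$W_2^2(\bar P,P)\le4\sum_{j\ne0}\frac{(\bar Pe_j)^2}{\pi^2|j|^2}.$$

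Let $\Pi$ be the orthogonal projection in $L^2(P)$ onto the functions that are constant on each cube. Then $\bar Pe_j=n^{-1}\sum_i\Pi e_j(U_i)$. For $j\neq0$, this has mean zero and variance $v_j/n$, where $v_j=\|\Pi e_j\|_P^2\le1$. Moreover, $\sum_jv_j=\operatorname{tr}\Pi=k^d$. Splitting the sum at $|j|=k$ yields
$$\mathbb EZ_2^2\lesssim\frac{K^2}n\Big(\sum_{0<|j|\le k}|j|^{-2}+k^{d-2}\Big)\lesssim\frac{K^2r_d(N)}n .$$

*Step 3: Comparing norms within cells.* Let $t=\sqrt d\,Kh$. In this step and the next, we construct $Z_3\ge0$ with $\mathbb EZ_3^2\lesssim t^2N/n$ such that, for all $\psi\in\Psi$ and $f\in\mathcal F$,
$$\|\psi\|_{\nu_n}\le2\|\psi\|_{\bar\nu}+Z_3,\qquad\|\psi\|_{\bar\nu}\le2\|\psi\|_{\nu_n}+Z_3,\tag{7}$$
$$|\nu_nf-\bar\nu f|\le Z_3\|\nabla f\|_{\bar\nu}+Z_3^2.\tag{8}$$
Note that $t^2N\lesssim K^2N^{1-2/d}\le K^2r_d(N)$.

If $N=n$, take $Z_3=t$. Indeed, $W_2(\nu_n,\bar\nu)\le t$, so (5) applies. Assume from now on that $N=\log(e|\mathcal F|)$.

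Condition on $Q_1,\dots,Q_n$. The $U_i$ are then independent and uniform on their cubes, and the conditional mean of $\nu_n$ is $\bar\nu$. Fix $x>0$ and put $y=(N+x)/n$.

For $\psi\in\Psi$, the function $\psi\circ g$ oscillates by at most $t$ on each cube. Call a cube *high* if $\psi\circ g\ge t$ throughout it, and *low* otherwise. On a high cube, the supremum of $\psi\circ g$ is at most twice its infimum. On a low cube, $\psi\circ g\le2t$.

Split $\nu_n\psi^2=H_n+L_n$ and $\bar\nu\psi^2=\bar H+\bar L$ into the contributions of high and low cubes. Deterministically, $H_n\le4\bar H$ and $\bar H\le4H_n$.

The term $L_n$ is an average of independent variables in $[0,4t^2]$. Its mean is $\bar L$, and the average variance is at most $4t^2\bar L$. By Bernstein's inequality, with probability at least $1-2e^{-ny}$,
$$|L_n-\bar L|\le\sqrt{8t^2\bar Ly}+4t^2y\le\bar L/2+8t^2y .$$
On this event, each of $\nu_n\psi^2$ and $\bar\nu\psi^2$ is at most four times the other plus $16t^2y$. Thus (7) holds for $\psi$ with $4t\sqrt y$ in place of $Z_3$.

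*Step 4: Comparing means within cells.* Fix $f\in\mathcal F$, and classify the cubes using $\psi=|\nabla f|$. Put $\varphi=f\circ g$ and $\xi_i=\varphi(U_i)-\Pi\varphi(U_i)$. The $\xi_i$ are conditionally independent and centered, and
$$\nu_nf-\bar\nu f=\frac1n\sum_i\xi_i .$$
Since $|\nabla\varphi|\le K\,\psi\circ g$ almost everywhere, $\xi_i$ lies in an interval of length $ts_i$, where $s_i=\sup_{Q_i}\psi\circ g$.

The indices in high cubes satisfy $n^{-1}\sum s_i^2\le4\|\psi\|_{\bar\nu}^2$. By Hoeffding's inequality, their contribution has absolute value at most $t\sqrt{2y}\,\|\psi\|_{\bar\nu}$.

The indices in low cubes satisfy $|\xi_i|\le2t^2$. The Poincaré inequality on each cube gives
$$\frac1n\sum_i\operatorname{Var}\xi_i\le(hK/\pi)^2\|\psi\|^2_{\bar\nu}\le t^2\|\psi\|_{\bar\nu}^2 .$$
By Bernstein's inequality, their contribution has absolute value at most $t\sqrt{2y}\,\|\psi\|_{\bar\nu}+2t^2y$.

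Each of these two bounds fails with probability at most $2e^{-ny}$. Together they give (8) for $f$, again with $4t\sqrt y$ in place of $Z_3$.

Let $Z_3$ be the least nonnegative number for which (7) and (8) hold for all $\psi$ and $f$. Since $|\Psi|\le2|\mathcal F|$, a union bound gives
$$\mathbb P\big(Z_3^2>16t^2(N+x)/n\big)\le8|\mathcal F|e^{-N-x}\le3e^{-x}.$$
Integrating over $x$ gives $\mathbb EZ_3^2\lesssim t^2N/n$.

*Step 5: Combining the comparisons.* Let $Z=2(Z_1+Z_2+Z_3)$, which has the required second moment. Apply (5), (7) and (5) along the chain $\mu_n,\nu_n,\bar\nu,\nu$, in both directions. This gives (3), and also $\|\psi\|_{\nu_n}\le2\|\psi\|_\nu+Z$.

With $A=\|\nabla f\|_\nu$, the same chain and (8) give
$$|\mu_nf-\nu f|\le Z_1(2A+Z)+\tfrac12Z_1^2+Z_3(A+Z_2)+Z_3^2+Z_2A+\tfrac12Z_2^2\le ZA+Z^2 .$$
This is (2). ∎

### A.5 Proof of Theorem 3.7

Fix $g\in\mathcal G$, put $\nu=\nu_g$, and take $Z$ from Proposition 3.6. For $f\in\mathcal F$, write $A=\|\nabla f\|_\nu$.

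*Step 1: The objective at the comparator.* By (3), $\|\nabla f\|_{\mu_n}^2\ge A^2/8-Z^2/4$. Using $\ell(t)\le t$ and (2),
$$V(f;\mu_n,\nu)\le ZA+Z^2-\frac\gamma8A^2+\frac\gamma4Z^2\le\Big(1+\frac2\gamma+\frac\gamma4\Big)Z^2.\tag{9}$$

*Step 2: The objective at the estimator.* Since $\ell(t)\ge t-\kappa t^2$,
$$V(f;\mu_n,\widehat\nu)\ge\mu_nf-\widehat\nu f-\kappa(\mu_n+\widehat\nu)f^2-\gamma(\mu_n+\widehat\nu)|\nabla f|^2 .$$
By (2) and (3),
$$\mu_nf\ge\nu f-\gamma A^2-\Big(1+\frac1{4\gamma}\Big)Z^2,$$
$$\mu_n|\nabla f|^2\le8A^2+2Z^2,\qquad\mu_nf^2\le8\nu f^2+2B^2Z^2 .$$
Therefore
$$V(f;\mu_n,\widehat\nu)\ge S(f;\nu,\widehat\nu)-\Big(1+\frac1{4\gamma}+2\gamma+2\kappa B^2\Big)Z^2.\tag{10}$$

*Step 3: Conclusion.* Take suprema over $f$ in (9) and (10). The optimality of $\widehat g$ and part 3 of Assumption 2.1 give
$$aW_2^2(\nu,\widehat\nu)\le\delta^2+\Big(2+\frac9{4\gamma}+\frac{9\gamma}4+2\kappa B^2\Big)Z^2 .$$
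Now use $W_2^2(\widehat\nu,\mu)\le2W_2^2(\widehat\nu,\nu)+2W_2^2(\nu,\mu)$, take expectations, and take the infimum over $g$. ∎

### A.6 Proof of Theorem 3.1

Let $\mathcal X$ be the centered ball of radius $L$. Every member of $\mathcal H^\alpha(L)$ maps into $\mathcal X$ and is $\sqrt dL$-Lipschitz. Let $g^\star$ be the true generator.

Suppose a finite set $\mathcal G\subset\mathcal H^\alpha(L)$ contains a map within $CL\varepsilon$ of $g^\star$ in the supremum norm. Since $W_2(\nu_g,\nu_{g^\star})\le\|g-g^\star\|_\infty$, Lemma 3.5 and Theorem 3.7 give
$$\mathbb E\,W_2^2(\widehat\nu,\nu_{g^\star})\lesssim L^2\Big(\varepsilon^2+\frac{r_d(\min\{n,1+2\log|\mathcal G|\})}n\Big).\tag{11}$$

*Step 1: The cases $d\le2$ or $\alpha=1$.* The class $\mathcal H^\alpha(L)$ is totally bounded, so we may take a finite net with $\varepsilon=n^{-1/2}$. The right side of (11) is then $O(L^2r_d(n)/n)=O(L^2\phi_n)$.

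In the remaining steps, $d\ge3$ and $\alpha>1$. Put $h=1/\lceil n^{1/(2\alpha+d-2)}\rceil$ and $\varepsilon=h^\alpha$. Then $\varepsilon^2\asymp h^{2-d}/n\asymp\phi_n$. By (11), it suffices to achieve
$$\log|\mathcal G|\lesssim h^{-d}\min\{D,\log(en)\}.$$

*Step 2: A fixed net.* We use the classical entropy argument, keeping track of $D$. Let $E_j$ be the space of $\mathbb R^D$-valued functions that are polynomial of degree at most $m$ on each dyadic cube of side $2^{-j}$, with the supremum norm. Then $\dim E_j\lesssim D2^{jd}$. By Taylor's theorem, every $g\in\mathcal H^\alpha(L)$ is within $\eta_j=CL2^{-j\alpha}$ of $E_j$, where $C\ge1$.

Start from the $2\eta_{-1}$-net $\{0\}$. Given a $2\eta_{j-1}$-net contained in $E_j$, consider the ball of radius $3\eta_{j-1}$ in $E_j$ around each of its points. By a volume comparison, each such ball is covered by at most $(1+6\cdot2^\alpha)^{\dim E_j}$ balls of radius $\eta_j$. Their centers form a $2\eta_j$-net of $\mathcal H^\alpha(L)$ contained in $E_j\subset E_{j+1}$.

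Stop when $2^{-j}\asymp h$. The resulting net has log-cardinality $O(Dh^{-d})$. Moving its points into $\mathcal H^\alpha(L)$ at most doubles its radius. This settles the case $D\le\log(en)$.

*Step 3: A net built from the data.* For larger $D$ we use sample compression [21]. Nearby observations are also used to remove the ambient dimension in [22]. We may assume that $n$ is large, since the loss is at most $4L^2$. Write $X_i=g^\star(U_i)$.

Fix points $z_1,\dots,z_J\in(0,1)^d$ that are unisolvent for polynomials of degree at most $m$. Choose $c>0$ so small that, if each point moves by at most $2c$, the points stay in the cube and remain unisolvent, with uniformly bounded Lagrange basis.

Partition the latent cube into cubes $Q=u_Q+[0,h]^d$. A *candidate* is specified by choosing, for each $Q$ and each $j\le J$:

- a node in $n^{-1}\mathbb Z^d$ within $2ch$ of $u_Q+hz_j$;
- an observation from the first half of the sample.

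On each $Q$, the candidate is the polynomial that takes the chosen observations as its values at the chosen nodes. There are at most $(n(n+1)^d)^{Jh^{-d}}$ candidates.

Let $\mathcal E$ be the event that every ball of radius $ch$ around a point $u_Q+hz_j$ contains a latent point from the first half. Since $\alpha>1$, the quantity $nh^d$ grows polynomially in $n$. Hence
$$\mathbb P(\mathcal E^c)\le Jh^{-d}e^{-c'nh^d}\lesssim1/n .$$

On $\mathcal E$, choose such latent points, round them to the grid, and pair them with their observations. On each $Q$, the prescribed values differ from those of the Taylor polynomial of $g^\star$ by $O(L(h^\alpha+1/n))=O(L\varepsilon)$. The Lagrange basis is scalar and bounded, so this candidate is within $C_1L\varepsilon$ of $g^\star$, with $C_1$ independent of $D$.

Fix a dense sequence in $\mathcal H^\alpha(L)$. For each candidate, put into $\mathcal G$ the first member of the sequence within $2C_1L\varepsilon$ of it, if there is one. Also include the zero map. Then $\log|\mathcal G|\lesssim h^{-d}\log n$, and on $\mathcal E$ some member of $\mathcal G$ is within $3C_1L\varepsilon$ of $g^\star$.

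Apply (11) to the second half of the sample, conditionally on the first. The event $\mathcal E^c$ adds $O(L^2/n)$ to the risk. ∎

## B Proof of Theorem 4.1: Minimax lower bound

We use Assouad's lemma in the following form [23, Section 2.7]. Suppose distributions are indexed by sign vectors $\omega$, and any two that differ in one sign have $\chi^2$-divergence at most $1/n$. Under the uniform prior, every estimator based on $n$ samples misidentifies each sign with probability at least a universal positive constant.

We construct maps $T_\omega$ of the unit cube with uniformly bounded $\alpha$-Hölder norm. Multiplying them by a small multiple of $L$, or of $K$ in part 2, and padding with zeros gives the required generators. The risk scales by the square of that factor.

*Step 1: Local perturbations.* Fix a smooth nonzero function $\zeta\ge0$ with compact support in $(1/4,3/4)^d$. Fix a smooth $1$-Lipschitz function $\varphi$ with compact support in $(0,1)^d$ that equals $c_0x_1$ on $[1/4,3/4]^d$, where $c_0>0$.

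For $h=1/k$ and each grid cube $Q=u_Q+[0,h]^d$, put
$$\zeta_Q=\zeta\Big(\frac{\cdot-u_Q}h\Big),\qquad\varphi_Q=h\,\varphi\Big(\frac{\cdot-u_Q}h\Big).$$
For $\omega\in\{\pm1\}^{k^d}$, define
$$T_\omega(u)=u+\tau\sum_Q\omega_Q\zeta_Q(u)\,(1,0,\dots,0),\qquad\tau=c\min\{h^\alpha,\,h^{1-d/2}n^{-1/2}\}.$$

For small $c$, these maps have bounded $\alpha$-Hölder norm and are increasing in $u_1$. Each maps the middle subcube of every $Q$ diffeomorphically onto itself and fixes all other points.

The law $\nu_\omega$ of $T_\omega(U)$ has a density of the form $1+O(\tau/h)$, which is at least $1/2$. On $Q$, this density depends only on $\omega_Q$. Changing one sign therefore gives $\chi^2$-divergence $O(\tau^2h^{d-2})$, which is at most $1/n$ for small $c$.

*Step 2: Separation.* By construction,
$$\nu_\omega\varphi_Q=P\varphi_Q+\omega_Q\,c_0\tau h^d\textstyle\int\zeta .$$
Regard $\varphi_Q$ as a function of the first $d$ coordinates of $\mathbb R^D$. Every signed sum of the $\varphi_Q$ is $1$-Lipschitz. Given an estimator $\widetilde\nu$, let $\widetilde\omega_Q$ be the sign of $\widetilde\nu\varphi_Q-P\varphi_Q$. Then
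$$W_2(\widetilde\nu,\nu_\omega)\ge W_1(\widetilde\nu,\nu_\omega)\ge\sum_Q|\widetilde\nu\varphi_Q-\nu_\omega\varphi_Q|\gtrsim\tau h^d\,\#\{Q:\widetilde\omega_Q\ne\omega_Q\}.$$
Assouad's lemma and Jensen's inequality give $\max_\omega\mathbb E\,W_2^2(\widetilde\nu,\nu_\omega)\gtrsim\tau^2$.

For part 1, take $k=1$ if $d=1$, and $k=\lceil n^{1/(2\alpha+d-2)}\rceil$ if $d\ge3$. For part 2, take $\alpha=1$ and $k=\lfloor(\log M)^{1/d}\rfloor$. Then $2^{k^d}\le M$ and $k^d\le n$, so $\tau^2\asymp(\log M)^{1-2/d}/n$.

*Step 3: The case $d=2$.* Let $q=\lceil\alpha\rceil$ and $k=\lfloor n^{1/(2q+4)}\rfloor$. Using the cosine basis, define
$$p_\omega=1+cn^{-1/2}\sum_{j\in\{1,\dots,k\}^2}\omega_je_j .$$
Then $\|p_\omega-1\|_{C^q}\lesssim cn^{-1/2}k^{q+2}\le c$. For small $c$, we have $1/2\le p_\omega\le2$, and changing one sign gives $\chi^2$-divergence at most $8c^2/n\le1/n$.

The first marginal of $p_\omega$ is uniform. Hence
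$$x\mapsto\Big(x_1,\int_0^{x_2}p_\omega(x_1,t)\,dt\Big)$$
is a diffeomorphism of the square that sends $p_\omega$ to $P$. It is close to the identity in $C^q$, so its inverse $T_\omega$ has bounded $\alpha$-Hölder norm and generates $p_\omega$.

For densities $p,p'\le2$ on the cube, [10, Lemma 6] gives $\int v\,(p-p')\le\sqrt2\,\|\nabla v\|_P\,W_2(p,p')$ for all $v\in C^1$. Optimizing over cosine polynomials $v$ gives
$$W_2^2(p_\omega,p_{\omega'})\gtrsim\frac1n\sum_{j:\,\omega_j\ne\omega_j'}|j|^{-2}.$$
Replacing an estimator by the nearest $p_{\omega'}$ at most doubles its $W_2$ error. Assouad's lemma now gives a risk of order at least $n^{-1}\sum_j|j|^{-2}\gtrsim(\log n)/n$. ∎

## C Proof of Theorem 5.1: Network critics

We may assume that $n$ is large. Norms without a measure refer to Lebesgue measure on the cube.

*Step 1: Stability of the spline projection.* Let $\Pi_h$ be the $L^2$-orthogonal projection onto the spline space. It is bounded on $L^\infty$ uniformly in $h$, because it is a tensor product of univariate projections with this property [24].

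Let $I_h$ be a local spline quasi-interpolant [25]. For $(j,r)\in\{(1,2),(2,\infty)\}$, it satisfies
$$\|I_hf\|_{W^{j,r}}+h^{-j}\|f-I_hf\|_{L^r}\lesssim\|f\|_{W^{j,r}} .$$
Splines satisfy the inverse inequality $\|v\|_{W^{j,r}}\lesssim h^{-j}\|v\|_{L^r}$. Writing $\Pi_hf=I_hf+\Pi_h(f-I_hf)$ shows that $\Pi_h$ is uniformly bounded on $H^1$ and on $W^{2,\infty}$. Spline approximation [25] also gives
$$\|f-\Pi_hf\|_{L^2}\lesssim h\|f\|_{H^1},\qquad\|p-\Pi_hp\|_{L^2}\lesssim h^s\quad(p\in\mathcal P).$$

*Step 2: Projecting the witness.* Let $\nu,\nu'$ be laws of two generators, and suppose that $w=W_2(\nu,\nu')\ge C_1\varepsilon$ for a large constant $C_1\ge4$. Choose $p,p'\in\mathcal P$ within $\varepsilon$ of $\nu,\nu'$. Then $w/2\le W_2(p,p')\le2w$.

Take $f_0$ from Lemma 3.3 for $(p,p')$, shifted to have Lebesgue mean zero. Then $\|f_0\|_{W^{2,\infty}}\lesssim1$. Since $p\ge1/b$, the Poincaré inequality gives $\|f_0\|_{H^1}\lesssim w$. By Step 1, $f_1=\Pi_hf_0$ obeys the same bounds.

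Orthogonality gives
$$\Big|\int(p-p')(f_0-f_1)\Big|\le\|(I-\Pi_h)(p-p')\|_{L^2}\,\|f_0-f_1\|_{L^2}\lesssim\varepsilon w .$$
Now use $p,p'\le b$, and apply (5) to a constant multiple of $f_1$ to pass from $p,p'$ to $\nu,\nu'$. For $C_1$ large enough,
$$\nu f_1-\nu'f_1\ge\frac{w^2}{16}-C\varepsilon w\ge\frac{w^2}{32},\qquad(\nu+\nu')\big(f_1^2+|\nabla f_1|^2\big)\lesssim w^2 .$$

*Step 3: Scaling and rounding.* For a small constant $\theta>0$, we have $S(\theta f_1;\nu,\nu')\ge\theta w^2/64$. We may also take $\theta$ so small that the values, gradient and Hessian of $\theta f_1$ are bounded by $1/2$.

Round the B-spline coefficients of $\theta f_1$ to $n^{-3}\mathbb Z$. This changes the function by $O(n^{-3}h^{-2})=O(n^{-2})$ in $W^{2,\infty}$. The rounded spline therefore lies in $\mathcal F$, and $S$ changes by $O(n^{-2})=O(\varepsilon^2)$.

If instead $w<C_1\varepsilon$, use the critic $f=0$. Thus Assumption 2.1 holds with $a=\theta/64$, $B=1$ and $\delta\lesssim\varepsilon$.

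*Step 4: Conclusion.* The B-spline basis is stable in the supremum norm [25], so the members of $\mathcal F$ have uniformly bounded coefficients. Hence $N\lesssim h^{-d}\log n$. Theorem 3.7 gives
$$\mathbb E\,W_2^2(\widehat\nu,p)\lesssim h^{2s+2}+\frac{h^{2-d}\log n}n\lesssim n^{-\frac{2(s+1)}{2s+d}}\log n .\qquad∎$$
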